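\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem*{informal}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ic}{\mathrm{ic}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{The Price of Rounds in the Compression of Prior-Free Interactive Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Padda and Touchette showed that $n$ copies of a $j$-round protocol on finite alphabets can be simulated on arbitrary inputs with $j+1$ rounds and $nIC_t+o(n)$ bits, where $IC_t$ is the information cost under the joint type $t$ of the inputs. We study how the overhead depends on the number of rounds. With $j+2k-1$ rounds and the same amount of shared randomness, we obtain overhead $O(n^{2^k/(2^{k+1}-1)})$ at constant error, that is, $n^{2/3},n^{4/7},n^{8/15},\dots$. With $2\log\log n+\omega(1)$ rounds and free shared randomness, we attain the exact second-order term for every protocol, every type and every fixed error in $(0,1)$. We also prove two lower bounds, both at a sufficiently small constant error. For every $j$, there is a protocol for which even $j+2$ rounds force an overhead $\Omega(n^{2/3})$ over $nIC_t$, so the first exponent is optimal. For every $j\ge2$, there are protocols for which keeping exactly $j$ rounds raises the worst-case communication by a factor arbitrarily close to $2$.

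\section{Introduction}
\subsection{Motivation and Prior Work}
\subsubsection{One-way communication}

\paragraph{Message simulation}
Suppose that Alice holds $x^n$, and that she and Bob want a common sample of the output of $n$ uses of a channel $p_{M|X}$ on this input. By the reverse Shannon theorem \cite{BSST,BDHSW}, shared randomness and $n\max_\mu I(M;X)+o(n)$ bits suffice for every $x^n$. The second-order term of channel simulation was found by Cao, Ramakrishnan, Berta and Tomamichel \cite{CRBT}.

\paragraph{Side information}
If Bob holds a correlated sequence $y^n$ and the joint distribution is known, the rate drops to $I(M;X|Y)$ \cite{SW,BR}. Without a prior, the appropriate rate depends on the joint type of $(x^n,y^n)$. Neither player knows this type, so they must spend communication or rounds to learn how long the message should be. For the task of exchanging the inputs, Tyagi and Watanabe \cite{TW} gave an interactive protocol with a guarantee for individual sequences, which is within $O(\sqrt{n\log n})$ bits of optimal for every i.i.d.\ source.

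\subsubsection{Interactive communication}

\paragraph{Distributional simulation}
For a known input distribution $\mu$, the amortized cost of simulating a protocol $\pi$ is its information cost $IC_\mu(\pi)$ \cite{BR}. Tyagi, Venkatakrishnan, Viswanath and Watanabe \cite{TVVW} determined the second-order term, using a simulation in which each message is sent in many small acknowledged increments. Compression with a constant-factor increase in rounds was given in \cite{BRWY}. Recent work gives nearly tight compression of a single copy \cite{GYZ} and strong converses for computing many copies of a function \cite{Suruga}. These results do not address the additive overhead as a function of the rounds.

\paragraph{Prior-free simulation}
Braverman \cite{Braverman} proved that the amortized cost on worst-case inputs is $IC(\pi)=\max_\mu IC_\mu(\pi)$. The work closest to ours is that of Padda and Touchette \cite{PT}. Here and below, $M$ is the transcript of $\pi$ and $t\cdot p$ is the joint law of inputs and transcript when the inputs have law $t$.

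\begin{informal}[Theorem 6 of \cite{PT}, informal]
A $j$-round protocol can be simulated $n$ times with $j+1$ rounds and vanishing error. On inputs of joint type $t$, the simulation uses $nIC_t(\pi)+o(n)$ bits of communication and $nH(M|X,Y)_{t\cdot p}+O(1)$ shared random bits.
\end{informal}

The explicit failure bound in that theorem is nontrivial only when its typicality parameter is $\Omega(n^{-1/4})$, so the overhead it certifies is at least of order $n^{3/4}$. Theorem 7 of \cite{PT} removes the extra round, at a rate given by a sum of two maxima, each at most $IC(\pi)$. The $(j+1)$-round theorem has since been extended to quantum protocols on classical inputs, again with sublinear overhead \cite{DDPT}. This leaves three questions. How small can the overhead be with $j+1$ rounds? What do further rounds buy? Is the extra round needed at all?

\subsection{Summary of Results}
\subsubsection{Techniques}

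\paragraph{Learning from the simulation itself}
We keep the sampling step of \cite{PT}, but use it only to start the simulation. The remaining positions are split at random into blocks of growing size. Each simulated block serves as the sample for the next one, and such a sample costs only its own small overhead. The blocks are pipelined, so a further block adds two rounds regardless of $j$. The block sizes are adapted from the grids used for batched bandits and for learning with few switches \cite{PRCS,CDS}. Individual messages are simulated by random binning \cite{BDHSW,YAG,TVVW} with minimum-entropy decoding \cite{CK}. As in \cite{PT}, shared randomness is reduced by Newman's argument \cite{Newman}.

\paragraph{Lower bounds}
Both lower bounds append pointer chasing, in the style of Nisan and Wigderson \cite{NW}, to the first message, so that this message cannot be postponed. For the $n^{2/3}$ bound, we show that Alice must then know the correlation of the inputs very accurately after a short exchange. This contradicts the gap-Hamming bound of Chakrabarti and Regev \cite{CR} unless the overhead is large.

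\subsubsection{Results}
All protocols have finite alphabets, and implied constants may depend on the protocol. Let
\[
\alpha_k=\frac{2^k}{2^{k+1}-1},\qquad\text{so that}\quad \alpha_1=\tfrac23,\quad\alpha_2=\tfrac47,\quad\alpha_3=\tfrac8{15}.
\]

\begin{informal}[Informal summary of Theorem~\ref{thm:main}]
For all $k\ge1$ and $\epsilon\in(0,1)$, there is a simulation with $j+2k-1$ rounds and error $\epsilon$ that uses $nIC_t(\pi)+O(n^{\alpha_k}\log^{1-\alpha_k}(2/\epsilon))$ bits and $nH(M|X,Y)_{t\cdot p}$ shared random bits.
\end{informal}

The case $k=1$ strengthens the theorem of \cite{PT} with no increase in rounds or shared randomness. Slightly more than $2\log\log n$ rounds already do as well as unlimited interaction, up to $o(\sqrt n)$ bits.

\begin{informal}[Informal summary of Theorem~\ref{thm:second}]
For fixed $\epsilon\in(0,1)$ and free shared randomness, the optimal cost on inputs of type $t$ is $nIC_t(\pi)+\sqrt n\,\sigma_tQ^{-1}(\epsilon)+o(\sqrt n)$. Here $\sigma_t^2$ is the conditional variance of the information density given the inputs, and $Q$ is the standard normal tail. One simulation with $2\log\log n+\omega(1)$ rounds attains this for all $t$.
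\end{informal}

\begin{informal}[Informal summary of Theorems~\ref{thm:23} and~\ref{thm:two}]
The following hold at a sufficiently small constant error. For every $j\ge1$, there is a $j$-round protocol whose simulations with $j+2$ rounds and cost $nIC_t+\rho$ all have $\rho=\Omega(n^{2/3})$. For every $j\ge2$ and $\eta>0$, there is a $j$-round protocol $\pi$ whose $j$-round simulations need $(2-\eta)nIC(\pi)$ bits in the worst case.
\end{informal}

Thus the optimal general overhead is $\Theta(n^{2/3})$ with one or two extra rounds, and it drops polynomially with three. The factor $2$ matches Theorem 7 of \cite{PT}. We do not claim that $\alpha_k$ is optimal for $k\ge2$.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:est} treats estimation, Section~\ref{sec:one} single messages, and Section~\ref{sec:int} interactive protocols. The lower bounds are in Section~\ref{sec:lower}, and routine proofs are in the Appendix.

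\section{Notation and Preliminaries}\label{sec:prelim}
\subsection{Information theory and types}
Logarithms are in base $2$, $h$ is the binary entropy, and $\dist$ is the Hamming distance. We write $\hat H(m^b|r^b)$ for the conditional entropy under the joint type of $(m^b,r^b)$. The \emph{conditional type class} of $m^b$ given $r^b$ consists of the sequences that have the same joint type with $r^b$ as $m^b$. We use the following standard facts \cite{CK}, where $b\le n$ and the pair alphabet has size at most $d$.
\begin{itemize}
\item There are at most $(n+1)^d$ joint types, and the class of type $t$ has probability at least $(n+1)^{-d}$ under $t^b$.
\item For fixed $r^b$, at most $(n+1)^d2^E$ sequences $m^b$ satisfy $b\hat H(m^b|r^b)\le E$.
\item For every conditional distribution $q$, we have $b\hat H(m^b|r^b)\le-\log q^b(m^b|r^b)$.
\end{itemize}

\subsection{Interactive protocols and information cost}
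As in \cite{PT}, a $j$-round protocol $\pi$ consists of finite alphabets $\mathcal X,\mathcal Y,\mathcal M_1,\dots,\mathcal M_j$ and channels $p_1,\dots,p_j$. For odd $i$, the sender's view is $S_i=(X,M_{<i})$ and the receiver's view is $R_i=(Y,M_{<i})$. For even $i$, the roles of $X$ and $Y$ are exchanged. Message $M_i$ is drawn from $p_i(\cdot|S_i)$. The transcript $M=M_{\le j}$ has law $p(\cdot|x,y)$, and $\pi^n$ runs $\pi$ independently at $n$ positions. Put $d=|\mathcal X||\mathcal Y|\prod_i|\mathcal M_i|$.

For an input distribution $\mu$, let $p_\mu$ denote conditional probabilities under $\mu\cdot p$. The information density \cite{TVVW} is
\begin{equation}\label{eq:ic}
\ic_\mu(m,x,y)=\log\frac{p(m|x,y)}{p_\mu(m|y)}+\log\frac{p(m|x,y)}{p_\mu(m|x)}=\sum_{i=1}^j\log\frac{p_i(m_i|s_i)}{p_\mu(m_i|r_i)}.
\end{equation}
Its mean is $IC_\mu=I(M;X|Y)+I(M;Y|X)$, and we set $\sigma_\mu^2=\E\,\mathrm{Var}(\ic_\mu\,|\,X,Y)$. Since $p_\mu(m|y)$ and $p_\mu(m|x)$ are at least $\mu(x,y)p(m|x,y)$, on the support of $\mu\cdot p$ we have
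\begin{equation}\label{eq:range}
|\ic_\mu(m,x,y)|=O\bigl(1+\log(1/\mu(x,y))\bigr).
\end{equation}
For inputs $(x^n,y^n)$ of joint type $t$, let $\ic^n$ be the sum of $\ic_t$ over the $n$ positions. It is a sum of independent variables, with mean $nIC_t$ and variance $n\sigma_t^2$.

\begin{definition}[Simulation]
A simulation is given by a binary protocol tree for each value of the shared randomness. The players may use private coins, and each outputs a transcript of $\pi^n$. The simulation has $r$ rounds if the speaker changes at most $r-1$ times on every path; either player may begin.

It has \emph{cost} $\ell(\cdot)$ and \emph{error} $\epsilon$ if, for every input pair, its execution can be coupled with the transcript $M^n$ of $\pi^n$ so that the following event $E_{good}$ has probability at least $1-\epsilon$: both players output $M^n$, and at most $\ell(t)$ bits are sent, where $t$ is the joint type of the inputs.
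\end{definition}

In particular, the outputs are within total variation distance $\epsilon$ of the ideal ones. A constant cost is the same as a bound on worst-case communication, since the players can stop when it is reached.

We use the \emph{rectangle property}: independent inputs remain independent after conditioning on partial transcripts of any number of deterministic protocols run on them. We also use the following form of Kraft's inequality.

\begin{lemma}[Bets]\label{lem:bet}
Run a protocol on random inputs $(X,Y)$ from finite sets, and let $\ell_A$ be the number of bits that Alice sends. A \emph{bet} of Bob is a function $g\ge0$ of Alice's input, selected using $Y$, the transcript and the coins, that always satisfies $\sum_x\Pr[X=x|Y]g(x)\le1$. For every bet and every $\gamma>0$,
\[
\Pr[\log g(X)>\ell_A+\gamma]\le2^{-\gamma}.
\]
Next, fix a number of initial messages. Let $\ell'$ be the number of Alice's bits among them, and let $Z$ be their conditional probability given $Y$ and all the coins. The bound still holds with $\ell_A$ replaced by $\ell_A-\ell'-\log Z$. The same statements hold with the players exchanged.
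\end{lemma}
\begin{proof}
Fix $Y$ and all the coins. Alice's bits then determine the transcript $\tau$ and form a prefix-free set. Hence both $w(\tau)=2^{-\ell_A}$ and $w(\tau)=Z2^{-(\ell_A-\ell')}$ sum to at most $1$ over the possible transcripts. Writing $g_\tau$ for the bet selected on $\tau$,
\[
\E[w\,g(X)]\le\sum_\tau w(\tau)\sum_x\Pr[X=x|Y]g_\tau(x)\le1 .
\]
Apply Markov's inequality.
\end{proof}

\subsection{Concentration inequalities}
Hoeffding \cite{Hoeffding} showed that a sum of independent variables with ranges of lengths $c_i$ exceeds its mean by $z$ with probability at most $\exp(-2z^2/\sum c_i^2)$. He also showed that Chernoff bounds remain valid for sampling without replacement. The first fact and a union bound, applied to $O(n4^\gamma)$ independent samples, give the next lemma.

\begin{lemma}[Newman's argument \cite{Newman}]\label{lem:newman}
Let $\gamma\ge\log(n+1)$, and consider $2^{O(n)}$ functions of a random object, with values in $[0,1]$. There is a list of values of the object, indexed by strings of $O(\gamma)$ bits, over which each function averages to within $2^{-\gamma}$ of its expectation.
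\end{lemma}

\section{Estimation of Empirical Entropies}\label{sec:est}
The players need to predict entropies rather than the joint type itself. Entropy is Lipschitz in Hellinger distance, which avoids the logarithmic loss in the Fannes inequality.

\begin{lemma}\label{lem:sample}
Fix a sequence of $n$ tuples from an alphabet of size at most $d$. Let $\lambda\ge1$, and choose a uniformly random set of $b$ positions. Except with probability $2^{-\lambda}$, every empirical conditional entropy between components of the tuples differs by at most $C_0\sqrt{\lambda/b}$ between the sample and the whole sequence. The constant $C_0$ depends only on $d$.
\end{lemma}

The proof is in the Appendix. Predicting a block of size $b'$ from a block of size $b$ therefore wastes $O(b'\sqrt{\lambda/b})$ bits. The following sizes balance these losses.

\begin{lemma}\label{lem:blocks}
Let $\lambda\ge1$, and let $k,N\ge1$ be integers with $4^k\le N/\lambda$. Put $\rho=\lambda(N/\lambda)^{\alpha_k}$ and $\lambda_a=\lambda+k-a$. There are integers $1\le b_0\le\dots\le b_k$ with sum $N$ such that $b_k\ge N/4$ and
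\[
b_0+\sum_{a=1}^kb_a\sqrt{\lambda_{a-1}/b_{a-1}}=O(\rho),
\]
where the implied constant is absolute.
\end{lemma}
\begin{proof}
Let $\phi=(N/\lambda)^{1/(2^{k+1}-1)}$, so that $\rho=\lambda\phi^{2^k}=\sqrt{N\lambda\phi}$. The numbers $c_a=N2^{a-k}\phi^{1-2^{k-a}}$ increase from $c_0=2^{-k}\rho\ge1$ to $c_k=N$. Take $b_a=\lceil c_a/2\rceil$ for $a<k$, and let $b_k$ be the remainder. Since $\sum_{a<k}b_a\le N/2+k\le3N/4$, we have $b_k\ge N/4\ge c_{k-1}/2$. So the sizes are nondecreasing, and $b_a\le c_a$ for all $a$.

Now $c_a/\sqrt{c_{a-1}}=2^{(a-k+1)/2}\sqrt{N\phi}$ and $\lambda_{a-1}\le(k-a+2)\lambda$. The $a$-th term is thus at most $2\rho\,2^{-(k-a)/2}\sqrt{k-a+2}$, and these bounds sum to $O(\rho)$.
\end{proof}

\section{Prior-Free Compression of One-Way Communication}\label{sec:one}
Consider one message of $\pi$ on a block of $b\le n$ positions. The sender holds $s^b$, the receiver holds $r^b$, and they want a common sample from $p_i^b(\cdot|s^b)$. Fix an integer $\gamma\ge\log(n+1)$. For a conditional type class $T\subseteq\mathcal M_i^b$ given $s^b$, put
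\[
u(T)=\max\{0,\lfloor\log|T|\rfloor-2\gamma\}.
\]
We use hash functions $G$ from $\mathcal M_i^b$ to infinite bit strings. We write $G_L(m)$ for the first $L$ bits of $G(m)$, which is empty if $L\le0$.

\begin{lemma}\label{lem:hash}
There is a list of hash functions, indexed by strings of $O(\gamma)$ bits, whose uniformly random member $G$ has the following properties.
\begin{enumerate}
\item[(a)] For every $s^b$ and $T$, if $M$ is uniform on $T$, then $(G,G_{u(T)}(M))$ is within total variation distance $2^{1-\gamma}$ of $G$ paired with an independent uniform string.
\item[(b)] For every $r^b$ and $m$, except with probability $2^{1-\gamma}$, no $m'\ne m$ with $\hat H(m'|r^b)\le\hat H(m|r^b)$ has the same first $\lceil b\hat H(m|r^b)\rceil+(d+1)\gamma$ hash bits as $m$.
\item[(c)] For all $m\ne m'$, $\Pr[G_\gamma(m)=G_\gamma(m')]\le2^{1-\gamma}$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. Given an agreed integer $L$, the \emph{one-way step} is as follows.
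\begin{enumerate}
\item The sender privately draws $M^\circ\sim p_i^b(\cdot|s^b)$, finds its conditional type class $T$ given $s^b$, and sends $u=u(T)$ using $O(\gamma)$ bits.
\item The players read a fresh $G$ and a string $U\in\{0,1\}^u$ from the shared randomness. The sender draws $M$ uniformly from $\{m\in T:G_u(m)=U\}$, or arbitrarily if this set is empty.
\item The sender transmits bits $u+1,\dots,L$ of $G(M)$, and nothing if $L\le u$.
\item Among the sequences that match the first $L$ hash bits, the receiver outputs one that minimizes $\hat H(\cdot|r^b)$.
\end{enumerate}
In the \emph{ideal step}, we instead set $M=M^\circ$ and $U=G_u(M)$. Then $M$ has exactly the desired law and is independent of $G$.

\begin{lemma}\label{lem:step}
The laws of $(T,G,U,M)$ in the real and ideal steps are within total variation distance $2^{1-\gamma}$. In the ideal step, put $E=b\hat H(M|r^b)$. Except with probability $O(2^{-\gamma})$, the following hold for all $L$ at once.
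\begin{enumerate}
\item[(a)] $u\le-\log p_i^b(M|s^b)$.
\item[(b)] If $L\ge\lceil E\rceil+(d+1)\gamma$, the receiver outputs $M$.
\item[(c)] If $L\le E+\Delta$ with $\Delta\ge0$, then for every conditional distribution $q$ the step sends at most
\[
\log\frac{p_i^b(M|s^b)}{q^b(M|r^b)}+\Delta+O(\gamma)\quad\text{bits}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Given $T$, the sequence $M^\circ$ is uniform on $T$. So the two steps use the same conditional law for $M$ given $(T,G,U)$, and the first statement follows from Lemma~\ref{lem:hash}(a). Part (a) holds because $|T|\,p_i^b(M|s^b)=p_i^b(T|s^b)\le1$. Part (b) follows from Lemma~\ref{lem:hash}(b).

For (c), there are at most $2^{d\gamma}$ classes, so $p_i^b(T|s^b)\ge2^{-(d+1)\gamma}$ except with probability $2^{-\gamma}$. This gives $u\ge-\log p_i^b(M|s^b)-O(\gamma)$. Moreover, if $u>0$, at most $2^u\le2^{-2\gamma}|T|$ sequences have $b\hat H(\cdot|r^b)<u-d\gamma$. Hence $E-u+d\gamma\ge0$ except with probability $2^{-2\gamma}$, and this is trivially true if $u=0$. It follows that $\max\{0,L-u\}\le E-u+d\gamma+\Delta$. Finally, $E\le-\log q^b(M|r^b)$.
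\end{proof}

\section{Prior-Free Compression of Interactive Protocols}\label{sec:int}
\subsection{$(j+2k-1)$-round protocol simulating a $j$-round protocol}

\begin{theorem}\label{thm:main}
Let $\pi$ be a $j$-round protocol on finite alphabets. There is a constant $C$, depending only on $\pi$, such that for all $n,k\ge1$ and $\epsilon\in(0,1)$ there is a simulation of $\pi^n$ with error $\epsilon$ that satisfies the following conditions.
\begin{itemize}
\item It has $j+2k-1$ rounds.
\item Its cost is $nIC_t+Cn^{\alpha_k}\bigl(\log(2/\epsilon)\bigr)^{1-\alpha_k}$.
\item On $E_{good}$, it reads at most $nH(M|X,Y)_{t\cdot p}$ shared random bits.
\end{itemize}
\end{theorem}
\begin{proof}
It suffices to achieve error $O(2^{-\lambda})$ with overhead $O(\lambda(n/\lambda)^{\alpha_k})$ for every $\lambda\ge1$. If $n/\lambda<4$, the players run $\pi^n$ directly. Otherwise we may assume $4^k\le n/\lambda$, because $k=\lfloor\frac12\log(n/\lambda)\rfloor$ already gives $(n/\lambda)^{\alpha_k}=O(\sqrt{n/\lambda})$.

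Take $\rho$, $b_a$ and $\lambda_a$ from Lemma~\ref{lem:blocks} with $N=n$, and put
\[
\gamma=\lceil\lambda+2\log(n+1)\rceil,\qquad\Delta_a=2C_0b_a\sqrt{\lambda_{a-1}/b_{a-1}}.
\]
Note that $k\gamma=O(\sqrt{n\lambda})=O(\rho)$.

A partition of the positions into blocks $0,\dots,k$, of sizes $b_0,\dots,b_k$, is \emph{representative} for $(x^n,y^n,m^n)$ if each block $a$ satisfies the conclusion of Lemma~\ref{lem:sample} with parameter $\lambda_a$. A uniformly random partition fails with probability at most $\sum_a2^{-\lambda_a}\le2^{1-\lambda}$. By Lemma~\ref{lem:newman}, some list of partitions, indexed by $O(\gamma)$ bits, fails with probability $O(2^{-\lambda})$ for every triple. Bob speaks in the odd rounds of the following simulation.
\begin{enumerate}
\item The players draw a partition from this list. In round $1$, Bob sends his input on block $0$.
\item At the start of round $2$, Alice runs $\pi$ on block $0$ by herself. She sends her input and the transcripts on that block.
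\item For $1\le i\le j$ and $1\le a\le k$, message $i$ on block $a$ is simulated by a one-way step in round $i+2a-1$. The hash length is
\[
L_{i,a}=\lceil P_{i,a}+\Delta_a\rceil+(d+1)\gamma,
\]
where $P_{i,a}$ is $b_a$ times the empirical entropy of $M_i$ given $R_i$ on block $a-1$.
\item If $a<k$, the receiver of that step reports the joint type of $(M_i,R_i)$ on block $a$ in round $i+2a$, using $O(\gamma)$ bits.
\end{enumerate}
Step $(i,a)$ comes one round after step $(i-1,a)$ and one round after the report on step $(i,a-1)$. Its sender therefore has what is needed. All message lengths are functions of transmitted data, so the protocol is well defined even after a decoding error. The last round is $j+2k-1$.

\begin{claim}\label{clm:path}
The execution can be coupled with $M^n\sim p^n(\cdot|x^n,y^n)$ so that, except with probability $O(2^{-\lambda})$, both players output $M^n$, they send at most $\ic^n+O(\rho+k\gamma)$ bits, and they read at most $-\log p^n(M^n|x^n,y^n)+O(k\gamma)$ shared bits.
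\end{claim}
\begin{proof}
Consider an auxiliary execution in which each receiver is handed the sender's sample after attempting to decode it. This agrees with the real execution until the first decoding error. Now replace all $jk$ steps by ideal steps. Each step uses a fresh hash function, so by Lemma~\ref{lem:step} the law changes by at most $jk2^{1-\gamma}=O(2^{-\lambda})$. In the resulting execution, $M^n$ is exactly a transcript of $\pi^n$, and it is independent of the partition and of the hash functions.

Except with probability $O(2^{-\lambda})$, the partition is representative and the conclusions of Lemma~\ref{lem:step} hold at every step. Let $E_{i,a}$ be $b_a$ times the empirical entropy of $M_i$ given $R_i$ on block $a$. Comparing blocks $a-1$ and $a$ with the whole sequence gives
\begin{equation}\label{eq:predict}
|E_{i,a}-P_{i,a}|\le\Delta_a .
\end{equation}
So every step is decoded correctly. Apply Lemma~\ref{lem:step}(c) with $q=p_t(m_i|r_i)$, and sum using \eqref{eq:ic}. The steps and reports together send at most the sum of $\ic_t$ over blocks $1,\dots,k$, plus $O(\sum_a\Delta_a+k\gamma)$.

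Block $0$ costs $O(b_0)$ bits. On this block, the products of $p_t(M|y)/p(M|x,y)$ and of $p_t(M|x)/p(M|x,y)$ each have mean at most $1$. Its contribution to $\ic^n$ is therefore at least $-2\gamma$, except with probability $2^{1-\gamma}$. Lemma~\ref{lem:blocks} now gives the bound on communication. The bound on shared bits follows by summing Lemma~\ref{lem:step}(a).
\end{proof}

By \eqref{eq:range}, the squared lengths of the ranges of the terms of $\ic^n$ sum to
\[
n\sum_{x,y}t(x,y)\,O\bigl(1+\log^2(1/t(x,y))\bigr)=O(n).
\]
The terms of $-\log p^n(M^n|x^n,y^n)$ are bounded. By Hoeffding's inequality, except with probability $O(2^{-\lambda})$,
\[
\ic^n\le nIC_t+O(\sqrt{n\lambda}),\qquad-\log p^n(M^n|x^n,y^n)\le nH(M|X,Y)_{t\cdot p}+O(\sqrt{n\lambda}).
\]
It remains to remove the excess of $O(\sqrt{n\lambda})$ shared bits. The players read the shared randomness from a single tape in a fixed order. Bob generates the first $O(\sqrt{n\lambda})$ bits of this tape privately and includes them in round $1$. This adds $O(\rho)$ to the cost.
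\end{proof}

\subsection{Second-order optimal protocol with $2\log\log n+\omega(1)$ rounds}

\begin{theorem}\label{thm:second}
Fix a protocol $\pi$ on finite alphabets, $\epsilon\in(0,1)$, $\eta>0$, and integers $r_n$ with $r_n-2\log\log n\to\infty$. Allow unlimited shared randomness, and put $f_n(t)=nIC_t+\sqrt n\,\sigma_tQ^{-1}(\epsilon)$. For all sufficiently large $n$, the following hold.
\begin{enumerate}
\item[(a)] There is an $r_n$-round simulation of $\pi^n$ with error $\epsilon$ and cost $f_n(t)+\eta\sqrt n$.
\item[(b)] Every simulation with error $\epsilon$ and cost $\ell(\cdot)$, with any number of rounds, has $\ell(t)\ge f_n(t)-\eta\sqrt n$ for every type $t$.
\end{enumerate}
Consequently, the least worst-case communication at error $\epsilon$, with $r_n$ rounds or with unlimited rounds, is
\begin{equation}\label{eq:worst}
nIC(\pi)+\sqrt n\max_{\mu:\,IC_\mu=IC(\pi)}\sigma_\mu Q^{-1}(\epsilon)+o(\sqrt n).
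\end{equation}
\end{theorem}
\begin{proof}
We use the following uniform central limit statement, proved in the Appendix.

\begin{claim}\label{clm:clt}
There is $\zeta>0$ such that, for all large $n$ and all inputs,
\[
\Pr[\ic^n>f_n(t)+\tfrac\eta2\sqrt n]\le\epsilon-\zeta,\qquad\Pr[\ic^n>f_n(t)-\tfrac\eta2\sqrt n]\ge\epsilon+\zeta .
\]
Moreover, $\max_tf_n(t)$ has the expansion \eqref{eq:worst}.
\end{claim}

(a) Let $k=\lceil\log\log n\rceil$. Choose integers $\nu=\nu_n\to\infty$ with $\nu\le\log n$ and $j+2k+2j\nu\le r_n$. Put $\lambda=\sqrt\nu$ and $N=\lceil n/\nu\rceil$. Use the blocks of Lemma~\ref{lem:blocks} for this $N$, and a further block $k+1$ of size $n-N\ge b_k$, with $\lambda_{k+1}=\lambda$. Define $\gamma$, $\Delta_a$ and the list of partitions as before. Since $2^k\ge\log n$ and $b_k\ge N/4$,
\[
\rho=O(\sqrt{n\lambda/\nu}),\qquad\Delta:=\Delta_{k+1}=O(\sqrt{n\lambda\nu}).
\]

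Run the previous simulation on blocks $0,\dots,k$, with all its shared bits taken from the shared randomness and with reports also for block $k$. This takes $j+2k$ rounds. Then simulate the $j$ messages on block $k+1$ in order, lengthening each hash in increments as in \cite{BR,TVVW}:
\begin{enumerate}
\item The sender performs the first two parts of the one-way step. The sender also transmits check bits $G'_\gamma(M)$, where $G'$ is an independent hash function from the list.
\item For $l=1,\dots,\nu$, the sender extends the hash to length $\lceil P_{i,k+1}-\Delta+2l\Delta/\nu\rceil+(d+1)\gamma$. The receiver decodes and replies with one bit saying whether the candidate matches the check bits. They stop at the first match.
\end{enumerate}
This adds at most $2j\nu$ rounds.

Pass to ideal steps as in Claim~\ref{clm:path}. The candidates are independent of $G'$, so by Lemma~\ref{lem:hash}(c) a wrong candidate is accepted with total probability $O(\nu2^{-\gamma})$. By \eqref{eq:predict} and Lemma~\ref{lem:step}(b), the correct candidate appears at a hash length of at most $E_{i,k+1}+2\Delta/\nu+O(\gamma)$. Hence, except with probability $O(2^{-\lambda})=o(1)$, both players output $M^n$ and the communication is at most
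\[
\ic^n+O(\rho+\Delta/\nu+k\gamma+\nu)=\ic^n+O(\sqrt n\,\nu^{-1/4})=\ic^n+o(\sqrt n).
\]
Claim~\ref{clm:clt} gives (a).

(b) Fix $t$, and draw the inputs from $t^n$. If Bob outputs $\hat m^n$, let him bet
\[
g(x^n)=p^n(\hat m^n|x^n,y^n)/p_t^n(\hat m^n|y^n),
\]
with $g=0$ if the denominator vanishes. Let Alice make the symmetric bet. When both output $M^n$, the logarithms of the two bets add up to $\ic^n$.

Apply Lemma~\ref{lem:bet} to both bets with $\gamma=(d+1)\log(n+1)$. Then condition on the inputs having type $t$, which multiplies probabilities by at most $(n+1)^d$. We obtain
\[
\Pr[\ic^n>\ell(t)+2\gamma]\le\epsilon+\frac2{n+1}.
\]
The law of $\ic^n$ is the same for all inputs of type $t$, so Claim~\ref{clm:clt} gives (b). Finally, \eqref{eq:worst} follows by maximizing over $t$, since $\eta$ is arbitrary.
\end{proof}

\section{Lower Bounds for Simulations with Few Rounds}\label{sec:lower}
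Throughout this section, $\omega$ denotes all the coins of a simulation, private and shared. Given $\omega$, the simulation is deterministic.

\subsection{Simulations with $j+1$ or $j+2$ rounds}
We use two published results.
\begin{itemize}
\item \emph{Gap-Hamming} \cite{CR}. Deciding whether two $N$-bit strings are at distance at least $N/2+\sqrt N$ or at most $N/2-\sqrt N$, with shared randomness and error $1/3$, requires $\Omega(N)$ bits.
\item \emph{Hypercontractivity} \cite[Ch.~9]{OD}. Let $V,W\in\{0,1\}^n$ be uniform and differ in each position independently with probability $\theta$. If $B\subseteq\{0,1\}^n$ has density $\beta$, then $\E\bigl[\Pr[W\in B|V]^2\bigr]\le\beta^{2/(1+(1-2\theta)^2)}$. For $\theta\in[\frac18,\frac38]$, this is at most $\beta^{5/4}$.
\end{itemize}

\begin{theorem}\label{thm:23}
For every $j\ge1$, there are a deterministic $j$-round protocol $\pi$ and constants $\epsilon,c>0$ with the following property. For all sufficiently large $n$, if a simulation of $\pi^n$ has $j+2$ rounds, error $\epsilon$ and cost $nIC_t+\rho$, then $\rho\ge cn^{2/3}$. This holds with unlimited shared randomness.
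\end{theorem}
\begin{proof}
For $2\le i\le j$, the sender of message $i$ holds a table $F_i:\{0,1\}\to\{0,1\}$. Alice also holds a bit $V$. Bob also holds a symbol $W$ from Alice's input alphabet $\mathcal X$, which the protocol ignores. Two elements of $\mathcal X$ are named $0$ and $1$. The messages are
\[
M_1=V,\qquad M_i=F_i(M_{i-1}).
\]
From now on, these letters denote $n$-tuples, and tables are applied position by position.

Write the messages of the simulation as $\Pi_0,\dots,\Pi_{j+2}$, some possibly empty, with Alice sending those of even index. This covers both choices of first speaker. The sender of $M_i$ sends $\Pi_{i+1}$, and the receiver of $M_j$ hears nothing after $\Pi_{j+1}$. We may replace $\rho$ by $\max\{\rho,n^{0.6}\}$.

For $\theta\in[\frac18,\frac38]$, draw the positions independently as follows. The symbols $V$ and $W$ are uniform bits that differ with probability $\theta$, and the tables are uniform and independent of everything else. This distribution has information cost $h(\theta)+j-1$. Call an event \emph{likely} if it has probability at least $1-O(\epsilon)-o(1)$. All implied constants below depend only on $j$, and all estimates are uniform in $\theta$.

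Each player forms a \emph{standard bet} from their own output $\hat M$. Alice's bet $g_A$ is the product of $2^n\ind[F_i(\hat M_{i-1})=\hat M_i]$ over Bob's tables. Bob's bet $g_B$ is the same product over Alice's tables, multiplied by $\ind[V=\hat M_1]/P_\theta(\hat M_1|W)$, where $P_\theta$ is the conditional law of $V$ given $W$.

By concentration and the continuity of entropy, it is likely that
\[
nIC_t\le n(h(\theta)+j-1)+\rho,\qquad|\log P_\theta(V|W)+nh(\theta)|\le\rho .
\]
Let $\ell_A$ and $\ell_B$ count the bits sent by the two players, and evaluate the bets at the true inputs. It is then likely that both outputs are correct and $\ell_A+\ell_B\le\log g_A+\log g_B+3\rho$. By Lemma~\ref{lem:bet}, it is likely that $\ell_A\ge\log g_B-\rho$ and $\ell_B\ge\log g_A-\rho$. Hence it is likely that
\begin{equation}\label{eq:tight}
\ell_A\le\log g_B+4\rho,\qquad\ell_B\le\log g_A+4\rho .
\end{equation}
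A further application of Lemma~\ref{lem:bet} gives the following principle.
\begin{quote}
$(*)$ If a standard bet times an extra factor is still a bet, then the extra factor is likely at most $2^{5\rho}$.
\end{quote}
This remains true if Alice is told $W$ before she bets, since the lemma can be applied with $W$ added to her input.

\begin{claim}\label{clm:short}
It is likely that $|\Pi_0|\le\rho$ and that $\Pi_1$ belongs to a set of $2^{O(\rho)}$ messages determined by $\omega$, $\Pi_0$ and Bob's tables.
\end{claim}
\begin{proof}
Fix any input of Alice. Give Bob a copy of it as $W$, together with identically zero tables. This pair has $IC_t=0$. Since $\Pi_0$ does not depend on Bob's input, $\Pr[|\Pi_0|>\rho]\le\epsilon$ for every input of Alice.

Let $B$ be the set of $w\in\{0,1\}^n$ for which Bob, holding $w$ and his actual tables, answers $\Pi_0$ with $\Pi_1$. Let $\beta$ be its density, and let $\psi_B(v)$ be the probability that $W$ falls in the fixed set $B$ given $V=v$. Alice may multiply $g_A$ by $\ind[W\in B]/\psi_B(V)$, viewed as a function of $W$ and Bob's tables. For each value of the tables, this factor has mean at most $1$ over $W$ given her input. By $(*)$, it is likely that $\psi_B(V)\ge2^{-5\rho}$.

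Fix $\omega$ and Bob's tables. For each possible value of $\Pi_0$, the sets $B$ belonging to the different answers partition $\{0,1\}^n$. For each fixed set, hypercontractivity gives $\E[\ind[W\in B]\psi_B(V)]\le\beta^{5/4}$. Summing over the values of $\Pi_0$ of length at most $\rho$ and over all answers,
\[
\E\bigl[\ind[|\Pi_0|\le\rho]\,\psi_B(V)\,\beta^{-1/4}\bigr]\le\sum_{\Pi_0}\sum_{\Pi_1}\beta\le2^{\rho+1}.
\]
By Markov's inequality, it is likely that $\beta\ge2^{-C_1\rho}$ for a constant $C_1$. At most $2^{C_1\rho}$ answers have so large a density.
\end{proof}

The next claim says that the simulation cannot fall behind the protocol.

\begin{claim}\label{clm:pointer}
Let $\mathcal H_i=(\omega,W,\Pi_0,\dots,\Pi_{i+1},M_{<i})$, and let $M_i'$ be a conditionally independent copy of $M_i$ given $\mathcal H_i$. For $1\le i\le j$, it is likely that $\dist(M_i,M_i')=O(\rho)$.
\end{claim}
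\begin{proof}
Given $W$, the two inputs are independent. By the rectangle property, they remain so given $\mathcal H_i$, and also after further conditioning on $\Pi_{i+2}$. We use downward induction on $i$.

Given $\mathcal H_j$, the output of the receiver of $M_j$ is a function of that player's input, so it is independent of $M_j$. Its last component likely equals $M_j$, and therefore likely equals $M_j'$ as well. This proves the case $i=j$.

Let $i<j$, $F=F_{i+1}$ and $\mathcal G=(\mathcal H_i,\Pi_{i+2})$. The owner of $F$ sends $\Pi_{i+2}$, so $M_i$ has the same law given $\mathcal G$ as given $\mathcal H_i$. Given $\mathcal G$, it is independent of $F$. Using fresh coins, draw $F'$ and $M_i'$ independently from the laws of $F$ and $M_i$ given $\mathcal G$.

Since $\mathcal H_{i+1}=(\mathcal G,M_i)$, the string $F'(M_i)$ is a conditionally independent copy of $M_{i+1}$ given $\mathcal H_{i+1}$. By induction, it is likely that $\dist(F'(M_i),F(M_i))=O(\rho)$. The triples $(F,F',M_i)$ and $(F,F',M_i')$ have the same law, so it is also likely that
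\[
e:=\dist(F'(M_i'),F(M_i'))=O(\rho).
\]

The sender of $M_i$, once told $W$, can draw $F'$ and $M_i'$ at the end of the simulation, using $\hat M$ in place of $M$. (If this gives an impossible value of $\mathcal G$, the player keeps the standard bet.) At each position where $M_i'$ differs from $\hat M_i$, the player multiplies the standard bet by $3/2$ if $F$ and $F'$ agree at the entry $M_i'$, and by $1/2$ otherwise. These entries of $F$ are independent uniform bits that do not occur in the standard bet, so the product is still a bet. When the output is correct, the logarithm of the extra factor is at least
\[
\dist(M_i,M_i')\log\tfrac32-e\log3 .
\]
Now $(*)$ completes the induction.
\end{proof}

\begin{claim}\label{clm:estimate}
There is a function $\xi$ of $(\omega,V,\Pi_0,\Pi_1,\Pi_2)$, not depending on $\theta$, such that it is likely that $|\xi-nh(\theta)|=O(\rho)$.
\end{claim}
\begin{proof}
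Let $a(v)$ be the probability, over Alice's tables, that with $V=v$ she sends $\Pi_0$ and answers $\Pi_1$ with $\Pi_2$. The function $a$ depends only on $(\omega,\Pi_0,\Pi_1,\Pi_2)$. Given Bob's input and $\omega$, the first three messages have probability
\[
Z=\sum_vP_\theta(v|W)a(v),
\]
and the law of $V$ given $\mathcal H_1$ is $P_\theta(v|W)a(v)/Z$.

Let $\mathcal B$ be the Hamming ball around $V$ whose radius is the $O(\rho)$ bound of Claim~\ref{clm:pointer} for $i=1$. By that claim and Markov's inequality, it is likely that $\mathcal B$ contributes at least half of the sum $Z$. On $\mathcal B$, the factor $P_\theta(v|W)$ varies by at most $2^{O(\rho)}$, since $(1-\theta)/\theta\le7$. So it is likely that
\[
\log Z=-nh(\theta)+\log\sum_{v\in\mathcal B}a(v)\pm O(\rho).
\]

Let $\ell'=|\Pi_0|+|\Pi_2|$. Kraft's inequality gives $\Pr[Z<2^{-\ell'-\rho}]\le2^{-\rho}$. In the other direction, the second part of Lemma~\ref{lem:bet} and \eqref{eq:tight} show that it is likely that
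\[
\log Z+\ell'\le\ell_A-\log g_B+\rho\le5\rho .
\]
Thus $\xi=\ell'+\log\sum_{v\in\mathcal B}a(v)$ has the required property.
\end{proof}

We now solve gap-Hamming on strings $z,z'\in\{0,1\}^N$. At each of $n$ positions, the players use shared randomness to form a pair of bits. With probability $1/4$, it is the pair $(z_l,z'_l)$ for a uniform index $l$. With probability $1/8$ it is $(0,1)$, and otherwise it is $(0,0)$. They add the same shared uniform bit to both entries. The resulting strings $V,W$ have the distribution above, with
\[
\theta=\frac18+\frac{\dist(z,z')}{4N}.
\]
They draw $\omega$ and all the tables from shared randomness.

Alice sends $\Pi_0$, and Bob sends the index of $\Pi_1$ in the set from Claim~\ref{clm:short}. They abort if either is impossible within $O(\rho)$ bits. Alice computes $\Pi_2$ and $\xi$ locally, and announces whether $\xi>nh(1/4)$.

Under the promise, $|\theta-\frac14|\ge1/(4\sqrt N)$. Since $h'\ge\log\frac53$ on $[\frac18,\frac38]$, we have $|nh(\theta)-nh(\frac14)|\ge n/(6\sqrt N)$. Take $N=\lfloor c'(n/\rho)^2\rfloor$, with $c'$ small enough that this gap exceeds the error in Claim~\ref{clm:estimate}. (If $N$ is below a constant, then $\rho=\Omega(n)$ and we are done.) For small $\epsilon$ and large $n$, the answer is correct with probability at least $2/3$. Hence $\rho=\Omega(n^2/\rho^2)$, which proves the theorem.
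\end{proof}

\subsection{Simulations with exactly $j$ rounds}
For $j=1$, the reverse Shannon theorem attains the worst-case rate $IC(\pi)$ in one round. No other value of $j$ has this property.

\begin{theorem}\label{thm:two}
For every $j\ge2$ and $\eta>0$, there are a deterministic $j$-round protocol $\pi$ with $IC(\pi)>0$ and a constant $\epsilon>0$ with the following property. For every $n$, every $j$-round simulation of $\pi^n$ with error $\epsilon$ has worst-case communication at least $(2-\eta)nIC(\pi)$. This holds with unlimited shared randomness.
\end{theorem}
\begin{proof}
Let $\kappa$ be a large perfect square, and let $o(1)$ refer to $\kappa\to\infty$. Put $K_1=2^\kappa$, and $K_i=2^{\sqrt\kappa}$ for $i\ge2$. Alice holds $V\in[K_1]$ and Bob holds $W,D\in[K_1]$. For $2\le i\le j$, the sender of message $i$ holds a table $F_i:[K_{i-1}]\to[K_i]$.

Define pointers $P_1=V$ and $P_i=F_i(P_{i-1})$. Message $i$ is $P_i$, except that message $2$ also contains $D'$, which equals $D$ if $V=W$ and $\bot$ otherwise. For every input distribution,
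\[
H(V|W)\le1+\kappa\Pr[V\ne W],\qquad H(D')\le1+\kappa\Pr[V=W].
\]
Consequently $\kappa\le IC(\pi)\le\kappa+2+(j-1)\sqrt\kappa$, where the lower bound comes from uniform inputs.

Consider a $j$-round simulation with worst-case communication $\ell$. We may assume $\ell\le3n\kappa$. Write its messages as $\Pi_1,\dots,\Pi_{j+1}$, some possibly empty, with Alice sending those of odd index. The sender of $P_i$ sends $\Pi_i$, and the receiver of $P_j$ hears nothing after $\Pi_j$. As before, letters now denote $n$-tuples, and $c$ indexes positions.

First let all inputs be uniform and independent. Put
\[
\mathcal H_i=(\omega,\Pi_{\le i},P_{<i}),\qquad e_i=\frac1{n\log K_i}\sum_{c=1}^nH(P_{i,c}|\mathcal H_i).
\]
Given $\mathcal H_j$, the input of the receiver of $P_j$ is independent of $P_j$, by the rectangle property. Fano's inequality therefore gives $e_j\le\epsilon+o(1)$.

We show that $e_i\le2e_{i+1}+o(1)$ for $i<j$. Let $F=F_{i+1}$ and $\mathcal G=(\mathcal H_i,\Pi_{i+1})$. Since the owner of $F$ sends $\Pi_{i+1}$, the pointer $P_i$ has the same law given $\mathcal G$ as given $\mathcal H_i$. Given $\mathcal G$, it is independent of $F$. For a value $g$ of $\mathcal G$, call the entry $(c,v)$ \emph{exposed} if $H(F_c(v)|\mathcal G=g)\le\sqrt\kappa/2$, and let $N_c$ count the exposed entries at position $c$. The entries of $F$ are independent and uniform, so
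\[
\frac{\sqrt\kappa}2\sum_c\E N_c\le I(F;\mathcal G)\le\ell+H(P_{<i})\le5n\kappa .
\]
Next, $\mathcal H_{i+1}=(\mathcal G,P_i)$, and conditional independence gives
\[
H(P_{i+1,c}|\mathcal H_{i+1})\ge\frac{\sqrt\kappa}2\,q_c,\qquad\text{where }q_c=\Pr[(c,P_{i,c})\text{ is not exposed}].
\]
So the average of $q_c$ is at most $2e_{i+1}$. Finally, describe $P_{i,c}$ by saying whether its entry is exposed and then identifying that entry. This gives
\[
H(P_{i,c}|\mathcal G)\le1+q_c\log K_i+\E\log(1+N_c).
\]
Averaging over $c$ and using Jensen's inequality, we obtain
\[
e_i\le2e_{i+1}+\frac{1+\log(1+10\sqrt\kappa)}{\sqrt\kappa},
\]
as required. It follows that $e_1\le2^{j-1}\epsilon+o(1)$, and hence
\[
\E|\Pi_1|\ge I(V;\Pi_1|\omega)\ge(1-2^{j-1}\epsilon-o(1))n\kappa .
\]

Now change the input distribution by setting $W=V$. Alice's input has the same law as before, so $\E|\Pi_1|$ is unchanged. She must now also output $D$, which is uniform and independent of her input and of $\omega$. Given her input and $\omega$, Bob's bits form a prefix-free description of the transcript. By Fano's inequality, he sends at least $(1-\epsilon)n\kappa-1$ bits on average. Therefore
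\[
\ell\ge\bigl(2-(2^{j-1}+1)\epsilon-o(1)\bigr)n\kappa ,
\]
uniformly in $n$. Taking $\epsilon$ small and $\kappa$ large proves the theorem.
\end{proof}

\section{Conclusion}
For prior-free simulation at small constant error, keeping the number of rounds exactly can cost a factor of two. One or two extra rounds reduce the loss to an additive $O(n^{2/3})$, which cannot be improved in general for a cost of the form $nIC_t+\rho$. Further rounds lower the exponent towards $1/2$, and $2\log\log n+\omega(1)$ rounds attain the exact second-order term.

We do not know whether the exponents $\alpha_k$ are optimal for $k\ge2$, or whether a constant number of extra rounds can achieve overhead $O(\sqrt n)$. Theorem~\ref{thm:23} also leaves open the best overhead with $j+1$ rounds when the cost is compared only with the worst-case value $nIC(\pi)$.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
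Let $\tau$ and $\tau'$ be the types of the whole sequence and of the sample. For each letter $z$, the Chernoff bound shows that the binary relative entropy of $\tau'(z)$ from $\tau(z)$, in nats, exceeds $\lambda'/b$ with probability at most $2e^{-\lambda'}$. This relative entropy is at least $(\sqrt{\tau'(z)}-\sqrt{\tau(z)})^2$. Take $\lambda'=\lambda+\ln(2d)$. Except with probability $2^{-\lambda}$, we then have
\[
\|\sqrt{\tau'}-\sqrt\tau\|_2\le\sqrt{d\lambda'/b}.
\]
By the triangle inequality, the same bound holds for $|\sqrt{\tau'(A)}-\sqrt{\tau(A)}|$ for every set $A$ of letters. The function $v\mapsto-v^2\log v^2$ is Lipschitz on $[0,1]$. So every marginal entropy changes by $O(\sqrt{\lambda/b})$, and a conditional entropy is a difference of two marginal entropies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
First let all bits of all values of $G$ be independent and uniform. In (a), the distance is $0$ if $u=u(T)=0$. Otherwise, each of the $2^u$ bins contains a fraction of $T$ with mean $2^{-u}$ and variance at most $2^{-u}/|T|$. The expected total variation distance is thus at most $\frac12\sqrt{2^u/|T|}\le2^{-\gamma}$. In (b), there are at most $2^{d\gamma+b\hat H(m|r^b)}$ competitors, so a collision has probability at most $2^{-\gamma}$. In (c), the probability is $2^{-\gamma}$.

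Each of these quantities is the expectation of a function of $G$ with values in $[0,1]$, and there are $2^{O(n)}$ such functions. Apply Lemma~\ref{lem:newman}.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:clt}]
By \eqref{eq:range}, the contribution of a pair $(x,y)$ to $IC_\mu$ or to $\sigma_\mu^2$ tends to $0$ with $\mu(x,y)$. Both quantities are therefore continuous on the simplex. The same bound shows that the third absolute central moments of the terms of $\ic^n$ sum to $O(n)$, uniformly in $t$.

If the first statement failed, there would be a sequence of inputs with $n\to\infty$ along which one of the two inequalities fails for some $\zeta_n\to0$. Pass to a subsequence on which $\sigma_t\to\sigma$. If $\sigma>0$, Lyapunov's central limit theorem shows that the two probabilities tend to
\[
Q\Bigl(Q^{-1}(\epsilon)+\frac\eta{2\sigma}\Bigr)<\epsilon\qquad\text{and}\qquad Q\Bigl(Q^{-1}(\epsilon)-\frac\eta{2\sigma}\Bigr)>\epsilon .
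\]
If $\sigma=0$, they tend to $0$ and $1$ by Chebyshev's inequality. Both cases give a contradiction.

For the last statement, write
\[
\frac{f_n(t)-nIC(\pi)}{\sqrt n}=\sqrt n\,\bigl(IC_t-IC(\pi)\bigr)+\sigma_tQ^{-1}(\epsilon).
\]
Along types converging to $\mu$, this tends to $-\infty$ unless $IC_\mu=IC(\pi)$. In the latter case, its upper limit is at most $\sigma_\mu Q^{-1}(\epsilon)$. Conversely, every maximizer $\mu$ is within $O(1/n)$ of a type $t$, and continuity of entropy gives $IC_t\ge IC(\pi)-O(n^{-1}\log n)$. Along these types, the expression tends to $\sigma_\mu Q^{-1}(\epsilon)$. Compactness of the simplex completes the proof.
\end{proof}

\end{document}
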